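# A short proof that Fourier-ICA separates Gaussian sources with distinct spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier-ICA is independent component analysis of short-time Fourier coefficients pooled over time and frequency. Hyvärinen, Ramkumar, Parkkonen and Hari showed that maximizing the sum of the kurtoses of the whitened outputs separates independent stationary Gaussian sources, provided that their power spectra are linearly independent. Their proof rests on Birkhoff's theorem on doubly stochastic matrices. We give a direct proof, in which the amount by which the objective function falls short of its maximum is written as a sum of squares. The proof needs only that the normalized spectra are pairwise different, and it assumes nothing about the phases of the coefficients. After a change of one line, it also covers the robust objective function of Fourier-ICA. As in the original theorem, the results concern global maxima at the population level, with noiseless and invertible mixing.

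*Key words:* independent component analysis, short-time Fourier transform, Gaussian sources, kurtosis, convexity

## 1. Introduction

Ordinary independent component analysis (ICA) relies on non-Gaussian amplitude distributions, and it cannot separate several Gaussian sources (Comon, 1994). Such sources can be separated through their temporal correlations instead (Belouchrani et al., 1997). Hyvärinen et al. (2010) connected the two principles in Fourier-ICA, a method for analyzing spontaneous brain activity. Their main theorem (their Theorem 2) states that kurtosis maximization separates stationary Gaussian sources with linearly independent spectra, if it is applied to pooled short-time Fourier coefficients.

The difficulty is that the pooled sources share a frequency index and are therefore dependent, so the usual argument based on additivity of kurtosis is not available. The original proof decomposes the kurtosis into contributions within and between frequency bands, removes the former, and writes the latter as a Frobenius norm. A separate lemma then maximizes this norm over all doubly stochastic matrices. The lemma uses Birkhoff's theorem to find the extreme points, and the linear independence of the spectra to obtain strict convexity.

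Here, we show that the decomposition, the lemma and Birkhoff's theorem can all be dropped. Our proof has two ingredients: 1) at each frequency, the energy of an output is distributed as a weighted mean of copies of the source energies, and 2) a mean of squares exceeds the square of the mean by a variance. The resulting identity gives both the maximum and all the maximizers. It requires only that the spectra are pairwise different, so it proves the original theorem in full.

## 2. Model

### 2.1. Mixing of short-time Fourier coefficients

We use the setting of Hyvärinen et al. (2010). The sources $s_{k,\tau}$, $k=1,\dots,n$, are mutually independent, zero-mean, stationary processes in time $\tau$. Denote by $\hat s_{k,f}$, $f=1,\dots,F$, the Fourier coefficients of source $k$ in one time window. By stationarity, their distribution does not depend on the position of the window. As in the original analysis, averages over windows are replaced by expectations.

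The observed coefficients and the outputs of the separating system are

$$\hat x_{c,f}=\sum_k a_{c,k}\,\hat s_{k,f},\qquad \hat y_{j,f}=\sum_c w_{j,c}\,\hat x_{c,f}, \tag{1}$$

where $\mathbf A=(a_{c,k})$ and $\mathbf W=(w_{j,c})$ are $n\times n$ matrices and $\mathbf A$ is invertible. Either both matrices are real, or both are allowed to be complex.

When the index $f$ is omitted, as in $\hat s_k$ or $\hat y_j$, we mean the *pooled* variable. It is obtained by drawing one frequency uniformly at random, independently of the signals. The power spectra of the sources are the columns of the matrix $\mathbf M$ with entries

$$m_{f,k}=E\{|\hat s_{k,f}|^2\}. \tag{2}$$

The sources are scaled so that $E\{|\hat s_k|^2\}=\frac1F\sum_f m_{f,k}=1$. The objective function is

$$K(\mathbf W)=\sum_{j=1}^n \mathrm{kurt}(\hat y_j),\qquad \mathrm{kurt}(z)=E\{|z|^4\}-2\left(E\{|z|^2\}\right)^2. \tag{3}$$

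### 2.2. Mixing as averaging

Why should mixing decrease $K$? The spectrum of a unit-variance output is a weighted mean of the source spectra, and averaging flattens the spectral peaks which make the pooled coefficients sparse. The quantitative form of this idea is the usual formula for a variance. If the weights $b_k\ge 0$ sum to one, the $u_k$ are real, and $u=\sum_k b_ku_k$, then expanding the square gives

$$\sum_k b_k u_k^2-u^2=\sum_k b_k\,(u_k-u)^2 . \tag{4}$$

We shall apply this formula to the random energies themselves rather than to their expectations. In this way, no Gaussian fourth moment has to be computed.

## 3. Mathematical analysis

### 3.1. Kurtosis: proof of separation

**Theorem 1.** *In the model of Section 2.1, suppose that:*

1. *The sources are Gaussian processes.*
2. *No two columns of $\mathbf M$ are equal. (This holds, in particular, if $\mathbf M$ has full column rank.)*
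3. *$\mathbf W$ ranges over the matrices for which the pooled outputs $\hat y_j$ are uncorrelated and have unit variance.*

*Then the global maximizers of $K$ are exactly the matrices obtained from $\mathbf A^{-1}$ by reordering its rows and multiplying them by scalars of modulus one. In the real case, these scalars are $\pm1$.*

PROOF. Put $\mathbf Q=\mathbf W\mathbf A$, so that $\hat y_{j,f}=\sum_k q_{j,k}\hat s_{k,f}$. At each frequency the sources are independent with zero mean, so the pooled sources are uncorrelated. They also have unit variance, so Assumption 3 says that $\mathbf Q$ is unitary. Hence the weights $b_{j,k}=|q_{j,k}|^2$ sum to one in every row and in every column.

Fix $j$ and $f$, and write $q_{j,k}=\sqrt{b_{j,k}}\,e^{i\theta_k}$. Identify $\mathbb C$ with $\mathbb R^2$, and let $\mathbf C_k$ be the $2\times2$ covariance matrix of the Gaussian vector $e^{i\theta_k}\hat s_{k,f}$. By independence, $\hat y_{j,f}$ is Gaussian with covariance $\sum_k b_{j,k}\mathbf C_k$.

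Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^2$. A zero-mean Gaussian vector with covariance $\mathbf C$ is distributed as $\mathbf C^{1/2}\mathbf g$, so its squared length is distributed as $\mathbf g^T\mathbf C\mathbf g$. Writing $\sim$ for equality in distribution, we thus have

$$u_k:=\mathbf g^T\mathbf C_k\mathbf g\ \sim\ |\hat s_{k,f}|^2,\qquad u:=\sum_k b_{j,k}u_k\ \sim\ |\hat y_{j,f}|^2. \tag{5}$$

Taking expectations in (4) gives

$$\sum_k b_{j,k}E\{|\hat s_{k,f}|^4\}-E\{|\hat y_{j,f}|^4\}=\sum_k b_{j,k}\,E\{(u_k-u)^2\}\ \ge\ 0. \tag{6}$$

Now sum over $j$ and average over $f$. Since $\sum_j b_{j,k}=1$ and all the pooled variances equal one, the left-hand side becomes $K(\mathbf A^{-1})-K(\mathbf W)$. Thus $\mathbf A^{-1}$ is a maximizer. So are the other matrices in the statement, since reordering the outputs or changing their phases affects neither $K$ nor the constraint.

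Conversely, if $\mathbf W$ is a maximizer, then (6) vanishes for all $j$ and $f$. Whenever $q_{j,k}\neq0$, we get $u_k=u$ almost surely, and hence

$$m_{f,k}=E\{|\hat y_{j,f}|^2\}\quad\text{for all } f. \tag{7}$$

In words, every source present in an output has the same spectrum as that output. By Assumption 2, each row of $\mathbf Q$ therefore has only one non-zero entry. Since $\mathbf Q$ is unitary, these entries have modulus one and lie in different columns. ∎

### 3.2. Robust measures of sparseness

In practice, Hyvärinen et al. (2010) use the robust measure $E\{-\log(1+|\hat y_j|^2)\}$ instead of kurtosis. Their theorem does not cover this measure, but the argument above does.

**Theorem 2.** *Let $G:[0,\infty)\to\mathbb R$ be strictly convex, with $|G|$ bounded by a polynomial; an example is $G(u)=-\log(1+u)$. Under the assumptions of Theorem 1, the function*

$$J(\mathbf W)=\sum_{j=1}^n E\{G(|\hat y_j|^2)\} \tag{8}$$

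*has the same global maximizers as $K$.*

PROOF. The growth condition makes all the expectations finite. With the variables in (5), replace (4) by the convexity inequality

$$\sum_k b_{j,k}G(u_k)-G(u)\ge0. \tag{9}$$

Taking expectations, summing over $j$ and averaging over $f$ gives $J(\mathbf A^{-1})-J(\mathbf W)\geq0$. At a maximizer, (9) is almost surely an equality for all $j$ and $f$. Strict convexity then gives $u_k=u$ almost surely whenever $b_{j,k}>0$. This yields (7), and the rest of the proof is unchanged. ∎

## 4. General discussion

We derived the separation theorem of Fourier-ICA from the additivity of covariances and the formula for a variance. The only earlier proof known to us is that of Hyvärinen et al. (2010), whose matrix lemma extends one by Hyvärinen and Hurri (2004). We keep from that proof the passage to $\mathbf Q$ and to the weights $|q_{j,k}|^2$. The simplification comes from treating one output at one frequency, where convexity is needed only on the real line. This also explains why the rank condition disappears: its role was to make a function of a whole matrix strictly convex.

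Another route is available through second-order separation, if the coefficients are *circular*, i.e. their distributions are invariant under phase rotations. The Gaussian fourth-moment formula then expresses $K$ through the squared diagonal entries of the output covariance matrices at the different frequencies. Invariance of the Frobenius norm turns this into a joint diagonalization criterion, to which the uniqueness theorem of Belouchrani et al. (1997) applies. Assumption 2 is the frequency-domain form of their condition, and we do not claim it as new. Our proof needs neither these reductions nor a separate uniqueness theorem. It also does not need circularity, which can fail for finite windows (Appendix A.2).

The ingredients of our proof have precedents. Bounding each output separately and summing over an orthogonal matrix is a standard way of validating an ICA objective function; see Comon (1994), and Jha et al. (2026) for a recent example. Representing a weighted sum by a single Gaussian variable, and then using convexity in the squared weights, is known from moment inequalities for Gaussian scale mixtures (Eskenazis et al., 2018, Theorem 3; see also Averkamp and Houdré, 2003). Equation (5) is a two-dimensional form of that device. Convexity in the squared amplitude was used in ICA by Palmer et al. (2010). Separation of dependent sources was studied by Kawanabe and Müller (2005) through estimating functions, and by Bartels and Pinaud (2026) through a local perturbation analysis of kurtosis.

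Like the original theorem, our results describe the global maxima when all $n$ components are estimated and the expectations are exact. They do not address finite samples or the convergence of a particular algorithm.

## References

Averkamp, R., Houdré, C., 2003. Wavelet thresholding for non-necessarily Gaussian noise: idealism. Annals of Statistics 31 (1), 110–151.

Bartels, R., Pinaud, O., 2026. Blind source separation for imaging. arXiv:2602.10277.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F., Moulines, E., 1997. A blind source separation technique using second-order statistics. IEEE Trans. on Signal Processing 45 (2), 434–444.

Comon, P., 1994. Independent component analysis, a new concept? Signal Processing 36, 287–314.

Eskenazis, A., Nayar, P., Tkocz, T., 2018. Gaussian mixtures: entropy and geometric inequalities. Annals of Probability 46 (5), 2908–2945.

Hyvärinen, A., Hurri, J., 2004. Blind separation of sources that have spatiotemporal variance dependencies. Signal Processing 84 (2), 247–254.

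Hyvärinen, A., Ramkumar, P., Parkkonen, L., Hari, R., 2010. Independent component analysis of short-time Fourier transforms for spontaneous EEG/MEG analysis. NeuroImage 49 (1), 257–271.

Jha, A., Besserve, M., Buchholz, S., 2026. Linear independent component analysis via optimal transport. arXiv:2607.14081.

Kawanabe, M., Müller, K.-R., 2005. Estimating functions for blind separation when sources have variance dependencies. Journal of Machine Learning Research 6, 453–482.

Palmer, J. A., Kreutz-Delgado, K., Makeig, S., 2010. Strong sub- and super-Gaussianity. In: Latent Variable Analysis and Signal Separation. Springer.

## A. Remarks on the assumptions

The following examples clarify the scope of the theorems. They are not used in the proofs.

### A.1. Distinct spectra

Assumption 2 is strictly weaker than full column rank. Take unit-variance Gaussian first-order autoregressive sources with pairwise different lag-one correlations $\rho_k\in(-1,1)$, and windows of length two. The Fourier coefficients are $(s_{k,0}\pm s_{k,1})/\sqrt2$, so column $k$ of $\mathbf M$ is $(1+\rho_k,\,1-\rho_k)^T$. Theorem 1 applies for every $n$, although the rank of $\mathbf M$ is at most two.

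On the other hand, the assumption cannot be omitted. Suppose that for some $k\ne l$, the Gaussian coefficients $\hat s_{k,f}$ and $\hat s_{l,f}$ have the same distribution at every $f$. Then the mixtures $(\hat s_{k,f}\pm\hat s_{l,f})/\sqrt2$ have that distribution too, so a non-separating matrix attains the maximum. A circular Gaussian distribution is determined by its variance. For circular coefficients, Assumption 2 is therefore necessary as well as sufficient.

### A.2. Phases in finite windows

The original analysis adopts the kurtosis in (3) for variables with random phase, and its proof uses that this kurtosis vanishes within each frequency band. For a general zero-mean complex Gaussian variable, the fourth-moment formula gives $\mathrm{kurt}(z)=|E\{z^2\}|^2$, which vanishes only in the circular case.

Stationarity alone does not ensure circularity. For a real source with autocovariances $r_h$ and a window of length four, the coefficient $z=(s_0-s_2)-i(s_1-s_3)$ satisfies

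$$E\{z^2\}=-2i\,(r_1-r_3). \tag{10}$$

This is non-zero for the autoregressive sources above whenever $\rho_k\ne0$. The proofs in Section 3 allow arbitrary covariance matrices $\mathbf C_k$, including singular ones, so they hold exactly for every window length.
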